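\documentclass[11pt]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\out}{\mathrm{out}}

\title{Collaborative Best Arm Identification with Limited Interaction:\\ The Round-Time Tradeoff up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$ agents who sample the same multi-armed bandit and have $R\ge2$ rounds to identify its best arm. For instances of complexity at most $H$, where $H\ge K^2$, we show that the optimal running time for error probability $1/3$ is
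\[
\Theta\left(\frac HK\left(\ln\ln H+\frac{(K\ln\ln H)^{1/R}}{\min\{R,\ 1+(\ln K)/R\}}\right)\right),
\]
with absolute constants. The bounds of Tao, Zhang and Zhou (FOCS 2019) leave a gap polynomial in $K$ for every constant $R\ge3$, and we improve both of them. It follows that the optimal speedup exponent is exactly $1-1/R$, and that the threshold for linear worst-case speedup is asymptotically $1+\ln K/\ln\ln\ln H$ rounds.
\end{abstract}

\section{Introduction}

Adding learners shortens a learning task only to the extent that they can coordinate, and coordination costs communication. Best arm identification is simple enough that one may hope to know this tradeoff exactly. Hillel et al.\ \cite{HKKLS13} treated a single communication step. Tao, Zhang and Zhou \cite{TZZ19} approximately determined the number of rounds needed for a given speedup. When the number of rounds is given instead, their bounds on the running time can be polynomially far apart. In this paper we close the gap down to a constant factor.

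\paragraph{Best Arm Identification.}
An instance $I$ has $n$ arms. Pulling arm $i$ takes one time step and yields an independent reward in $[0,1]$ with unknown mean $\mu_i$. The task is to name the arm $*$ with the largest mean, which is assumed to be unique. The gaps are $\Delta_i=\mu_*-\mu_i$, and the complexity of the instance is $H(I)=\sum_{i\ne*}\Delta_i^{-2}$. We study the \emph{fixed-time} variant, in which the time budget may never be exceeded.

\paragraph{Collaborative Best Arm Identification.}
We use the model of \cite{TZZ19}. There are $K$ agents with access to the same arms. Within a round each agent pulls arms adaptively, sees only its own new outcomes, and decides for itself when to stop. Between rounds the agents broadcast arbitrary messages, so $R$ rounds contain $R-1$ communication steps. The running time is the sum, over the rounds, of the largest number of pulls made by an agent in the round. The algorithm is correct if every agent outputs the best arm.

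Let $T^*(K,R,H)$ be the least time budget with which an $R$-round algorithm can have error at most $1/3$ on every instance with $H(I)\le H$, whatever its number of arms. Throughout, $H$ is at least a large absolute constant $H_0$, and
\[
L=\ln\ln H,\qquad w=\min\left\{R,\ 1+\frac{\ln K}{R}\right\}.
\]

\paragraph{Speedup in Collaborative Learning.}
The \emph{worst-case speedup} is $T^*(1,R,H)/T^*(K,R,H)$. An instance-by-instance notion is defined in \cite{TZZ19}. Let $T_\A(I,\delta)$ be the budget that $\A$ needs for error $\delta$ on a random permutation of $I$.\footnote{As is implicit in the lower bound proof of \cite{TZZ19}, we take this to be the budget from which on the error stays at most $\delta$. The positive results on $\beta_{K,R}$ that we quote from \cite{TZZ19} disregard the rounding of running times to integers.} Then
\[
\beta_\A(T)=\inf\left\{\frac{T_\cO(I,\delta)}{T_\A(I,\delta)}\ :\ \cO\text{ centralized},\ I\text{ an instance},\ 0<\delta\le\tfrac13,\ T_\cO(I,\delta)\le T\right\},
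\]
and $\beta_{K,R}(T)$ is the supremum of $\beta_\A(T)$ over $R$-round algorithms. We give consequences for both notions.

\paragraph{Our Contributions.}
Table~\ref{tab} compares our results with earlier ones. A tilde on $O,\Omega,\Theta$ hides logarithmic factors.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
quantity & bound & UB/LB & ref.\\
\hline
$T^*(K,R,H)\cdot K/H$ & $\tilde\Theta(\sqrt K)$ for $R=2$ & both & \cite{HKKLS13}\\
& $O(K^{1/R}\ln(HK))$ & UB & \cite{TZZ19}\\
& $\tilde\Omega(K^{\Omega(1/R)})$ & LB & \cite{TZZ19}\\
& $\Theta\big(L+(KL)^{1/R}/w\big)$ & both & \bf new\\
\hline
rounds for $\beta_\A(T)\ge K/\alpha$ & $\Omega\big(\ln\tilde K/(\ln\alpha+\ln\ln\tilde K)\big)$ for $\alpha\le\tilde K^{0.1}$ & LB & \cite{TZZ19}\\
& $(1-o(1))\ln K/(\ln\alpha+\ln\ln\ln K)$ & LB & \bf new\\
\hline
\end{tabular}
\caption{Fixed-time collaborative best arm identification with $R\ge2$ rounds. The upper block assumes $H\ge K^2$. In the lower block $\tilde K=\min\{K,\sqrt T\}$, while the new bound needs only $T\ge C\ln\ln K$ for a constant $C$.}
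\label{tab}
\end{table}

\begin{enumerate}
\item \emph{The round-time tradeoff up to a constant.} For all $K\ge1$, $R\ge2$ and $H\ge\max\{H_0,K^2\}$, Theorems~\ref{thm:lb} and~\ref{thm:ub} give
\begin{equation}\label{eq:main}
T^*(K,R,H)=\Theta\left(\frac HK\left(L+\frac{(KL)^{1/R}}{w}\right)\right).
\end{equation}
The divisor $w$ is about $\sqrt{\ln K}$ when $R\approx\sqrt{\ln K}$. So the optimal time can be asymptotically smaller than $HK^{1/R-1}$, which is what the bound of \cite{TZZ19} would be without its logarithm.

\item \emph{The exact speedup exponent.} We prove $\beta_{K,R}(T)=O(K^{1-1/R}w\ln R)$ (Corollary~\ref{cor:speedup}). Hence the $\tilde\Omega(K^{1-1/R})$ speedup of \cite{TZZ19} has the optimal exponent for every $R\geq2$. This was known for $R=2$.

\item \emph{The number of rounds for linear speedup.} A worst-case speedup of $\Omega(K)$, with no logarithmic loss, is achieved once $R\ge1+\ln K/\ln\ln\ln H$. This threshold is tight up to a factor $1-o(1)$ (Corollary~\ref{cor:linear}).
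\end{enumerate}

Formula \eqref{eq:main} concerns constant error. Parallel repetition gives error $\delta$ at the price of a factor $O(\ln(1/\delta))$. We do not address the optimal error exponent for unknown $H$, or the fixed-confidence variant, both of which are also considered in \cite{TZZ19}.

\paragraph{Related Works.}
To our knowledge, \cite{HKKLS13,TZZ19} have remained the best bounds on the round-time tradeoff for this problem. Karpov, Zhang and Zhou \cite{KZZ20} extended them to top-$m$ identification, and Karpov and Zhang \cite{KZ23} studied the amount of communication. For agents that sample \emph{different} distributions, Karpov and Zhang \cite{KZ24} proved time bounds of $Hn^{\Omega(1/R)}/K$ and $\tilde O(Hn^{1/R}/K)$. Their lower bound relies on the heterogeneity and does not apply here. In the batched model \cite{AAAK17,JYTXX23} there is no adaptivity inside a round.

For one agent, $O(HL)$ pulls suffice \cite{KKS13,JMNB14}. Chen and Li \cite{CL15}, extending Farrell \cite{Farrell64}, proved an $\Omega(H\ln\ln n)$ lower bound for fixed-confidence algorithms; see \cite{CLQ17,YZZ26} for instance-wise bounds. The first term of \eqref{eq:main} reflects this known phenomenon. We prove a version of it that holds when $H$ is known and that controls very small probabilities, because we need both properties for the second term.

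\section{Techniques Overview}

\paragraph{Lower bound for fixed-time algorithms.}
From \cite{TZZ19} we take the idea of drawing the gaps independently from a pyramid-shaped distribution whose levels must be resolved one after another. Their round elimination keeps the posterior of every arm inside a prescribed class, which forces the levels to be far apart. We instead plant an arm with mean $1/2$ and follow the single number $V=N+S^2$. Here $N$ counts the pulls of the planted arm and $S$ is its number of ones minus its number of zeros. The planted arm can be confused with any arm of gap at most $V^{-1/2}$, so pulling it obliges the algorithm to pull all such arms comparably often.

The levels are $v_j=v_0B^j$, each carrying about $H/R$ of the complexity. We let $V$ climb one level per round for free, and show that each further level costs $\Omega(BH/R)$ pulls in expectation. No error accumulates over the rounds. Adding $R/w$ levels changes the admissible $B$ only by a constant factor, and yields a bound of $\Omega(BH/w)$ pulls.

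These levels are too fine for one agent to resolve alone. Local adaptivity does help at coarser gaps, and there we place a second pyramid, which produces the factor $L$. Its analysis uses a mixture over scales, a standard device in adaptive testing \cite{Spokoiny96}.

\paragraph{Upper bound for fixed-time algorithms.}
The first round is the nomination scheme of \cite{HKKLS13} with different parameters. Afterwards the sample sizes follow a geometric grid with ratio $B$. A fixed grid may overshoot the sample size $\Delta_i^{-2}$ that an arm needs by a factor $B$. Shifting it randomly by a factor up to $e^{w/2}$ lowers the expected overshoot to $O(B/w)$, as in randomized doubling for online search \cite{KRT96}. A constant-factor increase of $B$ makes up for the shift, since $w\le R$.

Two obstacles remain. First, a union bound over the rounds would multiply the cost by $\ln R$. We therefore let an arm that looks moderately bad fall behind the grid, and let it catch up if it later looks good. This makes the $\ln R$ additive. Second, judging an arm requires a substitute for $\mu_*$, and the largest empirical mean is too biased. We compute a threshold from a small random subset of the arms, in the spirit of pivot sampling \cite{FR75}. On this subset logarithmic overheads are affordable.

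\section{Lower Bounds for Fixed-Time Distributed Algorithms}

This section proves the following theorem. It covers randomized agents that are fully adaptive within rounds. The standard inequalities that we use are collected in Appendix~\ref{app:tools}.

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ for which the following holds. Let $K\ge1$, $R\ge2$ and $H\ge H_0$. Either let $\lambda=1$, or let $\lambda=L$ and assume $H\ge K^2$. Let $\A$ be a $K$-agent algorithm with integer time budget
\[
T\le c\,\frac HK\left(\lambda+\frac{(K\lambda)^{1/R}}{w}\right).
\]
Then there is a permutation-invariant distribution over instances with $H(I)\le H$ under which
\[
\Pr[\A\text{ is correct and uses at most $R$ rounds}]\le1/6 .
\]
The arms are Bernoulli, the best mean is $1/2$, and all gaps are at most $1/4$. When $\lambda=1$, the gaps come from a set of at most $2R$ values.
\end{theorem}

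The case $\lambda=L$ is the lower bound in \eqref{eq:main}. The case $\lambda=1$ bounds the instance-by-instance speedup, with the help of a simple lemma proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:known}
For every finite $X\subset(0,1/4]$ there is a centralized algorithm $\cO$ with $T_\cO(I,1/3)=O(H(I)\ln(2|X|))$ on all Bernoulli instances with best mean $1/2$ and gaps in $X$.
\end{lemma}

\begin{corollary}\label{cor:speedup}
There is an absolute constant $C$ for which the following statements hold for all $R\ge2$.
\begin{enumerate}
\item If $T\ge C\ln R$ and $\beta_\A(T)\ge CK^{1-1/R}w\ln R$, then on some instance and budget, $\A$ uses more than $R$ rounds with probability at least $1/2$. In particular, $\beta_{K,R}(T)=O(K^{1-1/R}w\ln R)$ for $T\ge C\ln R$.
\item If $\alpha\ge1$, $T\ge C\ln\ln K$ and $\beta_{K,R}(T)\ge K/\alpha$, then $R\ge(1-o(1))\ln K/(\ln\alpha+\ln\ln\ln K)$ as $K\to\infty$.
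\end{enumerate}
\end{corollary}

\begin{proof}
Let $C'H(I)\ln R$ bound the time in Lemma~\ref{lem:known} when $|X|\le2R$. Put $H=T/(C'\ln R)$ and $t=\lfloor T/(CK^{1-1/R}w\ln R)\rfloor$. For large $C$ we have $H\ge H_0$, and Theorem~\ref{thm:lb} with $\lambda=1$ applies to $\A$ with budget $t$. Each instance in the resulting distribution has $T_\cO(I,1/3)\le T$, and hence $T_\A(I,1/3)\le t$. So $\A$ is correct with probability at least $2/3$, and it exceeds $R$ rounds with probability at least $2/3-1/6$.

For the second item we may assume $R\le\ln K$. With $y=(\ln K)/R$, the first item gives $e^y\le C\alpha(1+y)\ln\ln K$. Therefore $y\le(1+o(1))(\ln\alpha+\ln\ln\ln K)$.
\end{proof}

\subsection{The Hard Input Distribution}

\paragraph{Parameters.}
Set $n=\lfloor H/200\rfloor$, $a=KT/n$ and $\ell=\lfloor(\log_2n)/10\rfloor$. An integer $D\ge0$ and reals $v_0\ge16$ and $B\ge2$ will be chosen in Section~\ref{sec:lbproof}. Write $v_j=v_0B^j$ and $y_j=v_j^{-1/2}$ for $j\geq0$.

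We build a measure $\nu$ of total mass $n$ on $(0,1/4]$ from three parts.
\begin{itemize}
\item The \emph{fine} part has mass $n/((D+1)v_j)$ at $y_j$, for $j=0,\dots,D$.
\item The \emph{coarse} part, present only when $\lambda=L$, has mass $nx_j^2/\ell$ at $x_j=2^{-j-1}$, for $j=1,\dots,\ell$.
\item These two parts have mass at most $n/16$ each. The remaining mass is placed at $1/4$.
\end{itemize}
Then $\int x^{-2}\,d\nu(x)\le n+n+16n=18n$.

\paragraph{Input Distribution.}
For $x\in[0,1/4]$, let $\bP_x$ be the following experiment, with expectation $\bE_x$. A uniformly random index $*\in[n]$, the \emph{planted arm}, receives mean $1/2-x$. Every other arm independently receives mean $1/2-x'$ with $x'\sim\nu/n$. All rewards are Bernoulli. The hard distribution is $\bP=\bP_0$, with expectation $\bE$, under which the planted arm is the best one. By Markov's inequality,
\begin{equation}\label{eq:promise}
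\bP[H(I)\le H]\ge1-18n/H\ge0.9 .
\end{equation}

The time budget enters the proof through the next lemma.

\begin{lemma}\label{lem:budget}
Let $Y_1,\dots,Y_n\ge0$ be functions of an algorithm's random seeds and observations, with $\sum_iY_i\le y$ always. Then $\int\bE_x[Y_*]\,d\nu(x)\le y$.
\end{lemma}

\begin{proof}
Draw $x\sim\nu/n$ and then run $\bP_x$. All means are now i.i.d.\ and $*$ is independent of the execution. So the expectation of $Y_*$ is at most $y/n$.
\end{proof}

Encode the rewards $1$ and $0$ of the planted arm as signs $\xi=+1$ and $\xi=-1$. Consider a record that consists of $*$, the seeds, and an initial part of the execution. Suppose it contains the signs $\xi_1,\dots,\xi_N$, with sum $S$. Its likelihood ratio is $d\bP_x/d\bP=\prod_{t\le N}(1-2x\xi_t)$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
\begin{equation}\label{eq:lr}
\frac{d\bP_x}{d\bP}\ge\exp(-2xS-4x^2N)\ge e^{-6}\qquad\text{whenever }N+S^2\le x^{-2}.
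\end{equation}

\subsection{The Power of a Single Agent}

We first show that a learner with a small budget rarely spends much time on the planted arm.

\begin{lemma}\label{lem:single}
Suppose a centralized procedure makes at most $t$ pulls, of which $\tau$ are on the planted arm. Then
\[
\bP[\tau\ge1]\le\frac tn\qquad\text{and}\qquad\bP[\tau>n^{1/4}]\le\frac{24t}{n\lambda}.
\]
\end{lemma}

\begin{proof}
The probability $\bP_x[\tau\ge1]$ does not depend on $x$, so Lemma~\ref{lem:budget} gives the first bound. This implies the second bound when $\lambda=1$.

Let $\lambda=L$ and $u_j=\lfloor4^j(\ln\ell)/2\rfloor$. Because $H$ is large, $u_\ell\le n^{1/4}$ and $\ln\ell\ge L/2$. Draw the reward sequence of every arm in advance. Let $\Xi$ consist of $*$, the seeds and the reward sequences of the other arms. The event $\{\tau>u\}$ is determined by $\Xi$ and $\xi_1,\dots,\xi_u$. In particular $\{\tau\ge1\}$ is determined by $\Xi$.

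Let $P$ be the uniform law on $(\xi_1,\dots,\xi_{u_\ell})$. Let $Q_j$ be the product law in which the first $u_j$ rewards have mean $1/2-x_j$ and the others have mean $1/2$. Put $\bar Q=\frac1\ell\sum_{j=1}^\ell Q_j$. We have
\[
\bE_P\left[\frac{dQ_j}{dP}\frac{dQ_k}{dP}\right]=(1+4x_jx_k)^{\min\{u_j,u_k\}}\le(\sqrt\ell)^{2^{-|j-k|}}\le1+2^{-|j-k|}\sqrt\ell .
\]
Averaging over $j$ and $k$ gives $\chi^2(\bar Q\|P)\le3/\sqrt\ell$. Thus $\|\bar Q-P\|_{\rm TV}\le\ell^{-1/4}\le4/\ln\ell$.

Apply this bound to the event $\{\tau>u_\ell\}$, separately for each $\Xi$ with $\tau\ge1$. For the other values of $\Xi$ the event is empty. The event is contained in $\{\tau>u_j\}$, whose probability under $Q_j$ is $\bP_{x_j}[\tau>u_j]$. Hence
\[
\bP[\tau>u_\ell]\le\frac1\ell\sum_{j=1}^\ell\bP_{x_j}[\tau>u_j]+\frac4{\ln\ell}\bP[\tau\ge1]
\le\frac8{n\ln\ell}\sum_{j=1}^\ell\frac{nx_j^2}{\ell}\bE_{x_j}[\tau]+\frac{4t}{n\ln\ell},
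\]
where we used Markov's inequality and $u_j+1\ge(\ln\ell)/(8x_j^2)$. The last sum is at most $t$ by Lemma~\ref{lem:budget}. The total is at most $12t/(n\ln\ell)\le24t/(nL)$.
\end{proof}

Let $\F_r$ record $*$, all seeds, and all pulls and outcomes of the first $r$ rounds. The next lemma says that, within one round, an agent cannot treat the planted arm very differently from an arm with a fine gap.

\begin{lemma}\label{lem:round}
Let $T\geq 1$ and $x^{-2}\ge800T$. Fix an agent and a round $r$. Let $M$ be the number of pulls of the planted arm by this agent in this round. Let $E$ be an event determined by $\F_{r-1}$ and the agent's observations in round $r$. Then
\[
\bE[M\mid\F_{r-1}]\le3\,\bE_x[M\mid\F_{r-1}]\qquad\text{and}\qquad\bP[E\mid\F_{r-1}]\le2\,\bP_x[E\mid\F_{r-1}]+0.01 .
\]
\end{lemma}

\begin{proof}
Fix $\F_{r-1}$. Let $p$ and $q$ be the conditional laws of the agent's observations in round $r$ under $\bP$ and $\bP_x$. The ratio $q/p$ is the product of $1-2x\xi$ over the $M$ new signs. Under $p$ each sign is uniform given the past, so
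\[
\mathrm{KL}(p\|q)=-\tfrac12\ln(1-4x^2)\,\bE_p[M]\le4x^2\bE_p[M].
\]
Pointwise, $p\le2q+2(\sqrt p-\sqrt q)^2$. Moreover $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. So every function $0\le Y\le y$ of the observations satisfies
\[
\bE_p[Y]\le2\bE_q[Y]+8x^2y\,\bE_p[M].
\]
Take $(Y,y)=(M,T)$ and $(Y,y)=(\one_E,1)$, and use $M\le T$ and $8x^2T\le0.01$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{sec:lbproof}

Stop $\A$ at the end of round $R$, and let $\out$ be the output of agent $1$, if it has one. We show that $\bP[\out=*]\le0.1$. By \eqref{eq:promise}, conditioning on $H(I)\le H$ then proves the theorem.

The assumption on $T$ gives $a\le800c\max\{\lambda,(K\lambda)^{1/R}/w\}$. For small $c$, one of the following two cases therefore occurs.

\paragraph{The Case $a<\lambda/300$.}
Take $D=0$ and $v_0=2\sqrt n$. One centralized procedure can simulate all agents with $KT$ pulls, so Lemma~\ref{lem:single} gives $\bP[\tau>n^{1/4}]\le24a/\lambda\le0.08$. If $\tau\le n^{1/4}$, then the whole execution has $N+S^2\le v_0$. By \eqref{eq:lr}, and Lemma~\ref{lem:budget} with $Y_i=\one\{\out=i\}$,
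\[
\bP[\out=*,\ \tau\le n^{1/4}]\le e^6\,\bP_{y_0}[\out=*]\le e^6v_0/n\le0.02 .
\]

\paragraph{The Case $\lambda/300\le a\le800c(K\lambda)^{1/R}/w$.}
Set
\[
d=\lceil R/w\rceil,\qquad D=R+d-3,\qquad B=10^6aw,\qquad v_0=10^6aT/\lambda .
\]
Then $0\le D\le2R-3$, $B\ge2\lambda\ge2$ and $v_0\ge800T\ge800$. In particular Lemma~\ref{lem:round} applies to every $y_j$.

Let $M_r$ be the number of pulls of the planted arm by all agents in round $r$. Let $V_r$ be the value of $N+S^2$ after round $r$, with $V_0=0$. List the pulls of a round agent by agent. A pull of the planted arm changes $N+S^2$ by $2+2S\xi$, where $\xi$ is uniform given the past. Thus
\begin{equation}\label{eq:mart}
\bE[V_r\mid\F_{r-1}]=V_{r-1}+2\,\bE[M_r\mid\F_{r-1}].
\end{equation}
The \emph{level} after round $r$ is $\Lambda_r=\min\{j\ge0:V_r\le v_j\}$. We treat the first round, the middle rounds and the last round in turn.

\begin{claim}\label{cla:first}
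$\bP[\Lambda_1>0]\le0.01$.
\end{claim}

\begin{proof}
In round $1$ each agent is a centralized procedure with at most $T$ pulls, so Lemma~\ref{lem:single} applies. If $\lambda=1$, the agent pulls the planted arm at most $T^2/n$ times in expectation. If $\lambda=L$, the expectation is at most
\[
n^{1/4}\cdot\frac Tn+T\cdot\frac{24T}{nL}\le\frac{25T^2}{nL},
\]
because $T=an/K\ge Ln/(300\sqrt H)\ge Ln^{1/4}$. In both cases \eqref{eq:mart} gives $\bE[V_1]\le50aT/\lambda$. The claim follows from Markov's inequality.
\end{proof}

\begin{claim}\label{cla:middle}
$\bP[\Lambda_1=0,\ \Lambda_{R-1}>D]\le0.01$.
\end{claim}

\begin{proof}
Sums over $r$ range from $2$ to $R-1$. By Lemma~\ref{lem:round}, summed over the agents, and by \eqref{eq:lr} applied to $\F_{r-1}$,
\[
\bE[M_r\one\{\Lambda_{r-1}=j\}]\le3e^6\,\bE_{y_j}[M_r].
\]
The agents make at most $KT=an$ pulls in total. Lemma~\ref{lem:budget} therefore gives
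\begin{equation}\label{eq:charge}
\sum_r\bE\left[\frac{M_r}{v_{\Lambda_{r-1}}}\one\{\Lambda_{r-1}\le D\}\right]\le3e^6\sum_{j=0}^D\frac1{v_j}\bE_{y_j}\Big[\sum_rM_r\Big]\le3e^6(D+1)a\le6e^6Ra .
\end{equation}

Let $X_r=(\Lambda_r-\Lambda_{r-1}-1)_+\one\{\Lambda_{r-1}\le D\}$ count the levels skipped in round $r$. If $X_r\ge1$, then $V_r>B^{X_r}v_{\Lambda_{r-1}}\ge BX_rv_{\Lambda_{r-1}}$. So we always have
\[
X_r\le\frac{V_r}{Bv_{\Lambda_{r-1}}}\one\{\Lambda_{r-1}\le D\}.
\]
Using \eqref{eq:mart}, \eqref{eq:charge}, $V_{r-1}\le v_{\Lambda_{r-1}}$ and $1\le300a$, we obtain
\[
\bE\sum_rX_r\le\frac{R+12e^6Ra}{B}\le\frac{6000Ra}{10^6aw}\le0.01\,d .
\]
On the event in the claim, let $s\le R-1$ be the first round with $\Lambda_s>D$. Then $D+1\le\Lambda_s\le R-2+\sum_rX_r$, that is, $\sum_rX_r\ge d$. Markov's inequality finishes the proof.
\end{proof}

\begin{claim}\label{cla:last}
$\bP[\out=*,\ \Lambda_{R-1}\le D]\le0.02$.
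\end{claim}

\begin{proof}
There is no communication after round $R$. So $\out$ is determined by $\F_{R-1}$ and the observations of agent $1$ in round $R$. By Lemma~\ref{lem:round}, \eqref{eq:lr} and Lemma~\ref{lem:budget}, the probability in question is at most
\[
0.01+2e^6\,\bP_{y_D}[\out=*]\le0.01+4e^6Rv_D/n .
\]

Put $\eps=8\cdot10^8c$, which we may assume to be at most $1$. Then $B\le\eps(K\lambda)^{1/R}$. We check that $B^{d-1}\le e^{2R}$. If $w=R$, then $d=1$ and there is nothing to prove. Otherwise $w=1+(\ln K)/R$. From $\lambda\le B\le(K\lambda)^{1/2}$ we get $\lambda\le K$, and so $\ln B\le2(\ln K)/R\le2w$. This suffices because $d-1\le R/w$. Now
\[
\frac{v_D}{n}=\frac{10^6a^2B^D}{K\lambda}\le\frac{B^R\,B^{d-1}}{K\lambda}\le(\eps e^2)^R .
\]
For a small enough absolute constant $c$, we have $4e^6R(\eps e^2)^R\le0.01$ for all $R$.
\end{proof}

Claims~\ref{cla:first}, \ref{cla:middle} and~\ref{cla:last} give $\bP[\out=*]\le0.04$. In both cases the support of $\nu$ has at most $D+2\le2R$ points when $\lambda=1$. This proves Theorem~\ref{thm:lb}. \qed

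\section{Fixed-Time Distributed Algorithms}

We now give an algorithm that matches Theorem~\ref{thm:lb}.

\begin{theorem}\label{thm:ub}
Let $K\ge1$, $R\ge2$ and $H\ge\max\{H_0,K^2\}$. There is an algorithm that always uses at most $R$ rounds and time
\[
O\left(\frac HK\left(L+\frac{(KL)^{1/R}}w\right)\right),
\]
and is correct with probability at least $2/3$ on every instance with $H(I)\le H$.
\end{theorem}

The algorithm needs no knowledge of the instance. Given a time budget, it can use the largest integer $H$ for which the bound fits in the budget. Theorems~\ref{thm:lb} and~\ref{thm:ub} together determine the worst-case speedup.

\begin{corollary}\label{cor:linear}
Under the assumptions of Theorem~\ref{thm:ub}, the worst-case speedup is $\Theta(\min\{K,\ w(KL)^{1-1/R}\})$. It is $\Omega(K)$ if $R\ge1+\ln K/\ln L$. For every fixed $\gamma>0$, speedup $\gamma K$ requires $R\ge(1-o(1))(1+\ln K/\ln L)$ as $H\to\infty$.
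\end{corollary}

\begin{proof}
By \eqref{eq:main}, $T^*(1,R,H)=\Theta(HL)$, which gives the formula. Let $\rho=(KL)^{1/R}$. The condition $R\ge1+\ln K/\ln L$ means $\rho\le L$. Conversely, speedup $\gamma K$ implies $\rho=O(Lw/\gamma)$. Since $w\le1+\ln\rho$, this gives $\ln\rho\le(1+o(1))\ln L$.
\end{proof}

In the rest of this section we assume $H(I)\le H$. The agents pull arms only in the first $R-1$ rounds and share all outcomes after each of them. In round $R$ they output their common answer. From round $2$ on, the pulls of a round are fixed at its start and divided evenly among the agents, so $P$ pulls take time $\lceil P/K\rceil$. The common randomness needed for this is broadcast after round $1$.

\subsection{The First Round}

We use one centralized algorithm as a black box.

\begin{lemma}[\cite{KKS13}]\label{lem:kks}
There is a centralized algorithm $\A_{\rm C}$ that, with probability at least $0.9$, returns the best arm of its input after $O(\sum_{i\ne*}\Delta_i^{-2}\ln\ln(e^e/\Delta_i))$ pulls.
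\end{lemma}

On a subset $A$ of the arms that contains $*$, this bound is at most $c_{\rm C}H(A)L$ for an absolute constant $c_{\rm C}$. The next lemma is the Markov argument used for sequential halving in \cite{KKS13}.

\begin{lemma}\label{lem:rank}
Suppose that each arm in a set containing $*$ receives a predetermined number of fresh pulls, at least $N$. With probability at least $0.99$, arm $*$ is among the $\lceil100H/N\rceil$ arms with the largest empirical means.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, arm $i$ ties with or beats $*$ with probability at most $e^{-N\Delta_i^2}\le1/(N\Delta_i^2)$. The expected number of such arms is at most $H/N$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:first}
Let $100L\le\alpha\le KL$. In one round and time $O(\alpha H/K)$, the agents can find a set of at most $\lceil200KL/\alpha^2\rceil$ arms that contains $*$ with probability at least $0.98$.
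\end{lemma}

\begin{proof}
We follow the scheme of \cite{HKKLS13}. Let $p=\alpha/(KL)$. Each agent independently forms a set $A$ by including every arm with probability $p$. It runs $\A_{\rm C}$ on $A$ for at most $10c_{\rm C}pHL$ pulls. If an arm is returned, the agent nominates it and pulls it $\lceil\alpha H/K\rceil$ more times.

Given $*\in A$, we have $H(A)\le10pH$ with probability at least $0.9$. So each agent nominates $*$ with probability at least $0.81p$. Since $pK\ge100$, the Chernoff bound shows that $*$ has at least $pK/2$ nominations with probability at least $0.99$. Every arm with that many nominations has at least $\alpha^2H/(2KL)$ fresh pulls. Condition on the nominations and apply Lemma~\ref{lem:rank} to these arms.
\end{proof}

\subsection{Elimination on a Randomly Shifted Grid}

The remaining rounds are handled by the following lemma. Each of its $J$ rounds is followed by a communication step.

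\begin{lemma}[Filter Lemma]\label{lem:filter}
Let $m\ge1$ and $J\ge2$ be integers. Let $k\ge1$, $B\ge2$ and $1/2\le\omega\le\ln B$ satisfy $kB^{J-1}\ge m\omega$. Given a set $S$ of at most $m$ arms, one can use $J$ rounds and
\begin{equation}\label{eq:cost}
O\left(H\left(\frac B\omega+\ln J+\frac{B\ln(mJ)}k\right)+mJ\right)
\end{equation}
pulls in total to find a subset of at most $\lceil20000\,ke^\omega/B\rceil$ arms. If $*\in S$, the subset contains $*$ with probability at least $0.92$.
\end{lemma}

\paragraph{Parameters.}
Let $U$ be uniform on $[0,\omega]$. For $r=1,\dots,J$ set
\[
\Gamma=H/k,\qquad\bar G_r=\Gamma B^{r-J+1},\qquad G_r=\bar G_re^{-U},\qquad\eps_r=\bar G_r^{-1/2}.
\]
Note that $\bar G_{J-1}=\Gamma$ and $m\bar G_1\le HB/\omega$. Each $\ln G_r$ is uniform on an interval of length $\omega$, and these intervals have disjoint interiors. So $\bE\sum_rg(G_r)\le\frac1\omega\int_0^\infty g(t)\frac{dt}t$ for every $g\ge0$. In particular, for every $f>0$,
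\begin{equation}\label{eq:shift}
\bE\sum_rG_r\one\{G_r\le f\}\le\frac f\omega,\qquad\bE\sum_r\frac{\one\{G_r>f\}}{G_r}\le\frac1{f\omega}.
\end{equation}

Define $\phi(u)=\min\{\Gamma,u^{-2}\}$ for $u>0$, and $\phi(u)=\Gamma$ for $u\le0$. For $A\subseteq S$ let $\Phi_A(t)=\sum_{i\in A}\phi(t-\mu_i)$. This function is continuous, non-increasing, and tends to $0$ as $t\to\infty$. Also $\Phi_S(\mu_*)\le H+\Gamma\le2H$.

The filter runs two procedures side by side, on separate samples. The first supplies thresholds to the second.

\subsubsection{Computing the Thresholds}

\begin{quote}
{\bf Threshold Procedure.} Form $A$ by including each arm of $S$ independently with probability $1/k$. Initially every $i\in A$ is unfrozen and has $b_i=0$. For $r=1,\dots,J-1$:
\begin{enumerate}
\item Pull each unfrozen $i\in A$ exactly $\lceil2\bar G_r\ln(200mJ)\rceil$ times. Let $\hat\mu_i$ be the average of these pulls, and set $b_i\leftarrow\max\{b_i,\hat\mu_i-\eps_r/2\}$.
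\item Set $\theta_r=\min\{t\ge0:\sum_{i\in A}\phi(t-b_i)\le200\Gamma\}$.
\item Permanently freeze each unfrozen arm with $b_i\le\theta_r-2\eps_r$.
\end{enumerate}
\end{quote}

Write $\theta=\theta_{J-1}$. The next claim shows that $\theta$ can play the role of $\mu_*$, and that it is known accurately enough in every round.

\begin{claim}\label{cla:threshold}
With probability at least $0.96$, all of the following hold.
\begin{enumerate}
\item $\theta-\eps_r\le\theta_r\le\theta\le\mu_*$ for every $r\le J-1$.
\item $\Phi_S(\theta)\le1600H$.
\item The procedure makes $O(HB\ln(mJ)/k+mJ)$ pulls.
\end{enumerate}
\end{claim}

\begin{proof}
If $\Phi_S(0)>1600H$, fix $t_0>0$ with $\Phi_S(t_0)=1600H$. Each of the following four events has probability at least $0.99$, and we assume that all of them occur.
\begin{itemize}
\item For all $r$, every estimate in round $r$ has error at most $\eps_r/2$. This follows from Hoeffding's inequality and a union bound.
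\item $|A|\le100m/k$, by Markov's inequality.
\item $\Phi_A(\mu_*)\le200\Gamma$, by Markov's inequality.
\item If $t_0$ is defined, then $\Phi_A(t_0)>800\Gamma$. Indeed, $\Phi_A(t_0)/\Gamma$ is a sum of independent $[0,1]$-valued variables and has mean $1600$, so Chebyshev's inequality applies.
\end{itemize}
Then $b_i\le\mu_i$ at all times, and $b_i\ge\mu_i-\eps_r$ once $i$ has been pulled in round $r$.

\emph{Item 1.} After round $r$, each $b_i$ can only grow, and it grows by at most $\eps_r$ in total. The definition of the thresholds gives $\theta_r\le\theta\le\theta_r+\eps_r$. Also $\sum_{i\in A}\phi(\mu_*-b_i)\le\Phi_A(\mu_*)\le200\Gamma$, so $\theta\le\mu_*$.

\emph{Item 2.} Consider the final values $b_i$. If $i$ was frozen in round $r$, then $\theta-b_i\ge2\eps_r$, and so $\theta-\mu_i\ge(\theta-b_i)/2>0$. If $i$ was never frozen, then $\theta-b_i<2\Gamma^{-1/2}$, and so $\phi(\theta-b_i)\ge\Gamma/4$. In both cases $\phi(\theta-\mu_i)\le4\phi(\theta-b_i)$. Therefore
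\begin{equation}\label{eq:phiA}
\Phi_A(\theta)\le800\Gamma .
\end{equation}
If $t_0$ is defined, this forces $\theta>t_0$, and item 2 follows. Otherwise item 2 follows from $\theta\ge0$.

\emph{Item 3.} An arm pulled in round $r+1$ was not frozen in round $r$, so $\mu_i>\theta_r-2\eps_r\ge\theta-3\eps_r$. This implies $\bar G_{r+1}\le9B\phi(\theta-\mu_i)$. The $\bar G_r$ grow geometrically, so arm $i$ is pulled
\[
O\big(\ln(mJ)\,(\bar G_1+B\phi(\theta-\mu_i))+J\big)
\]
times. Sum over $A$, using \eqref{eq:phiA} and $|A|\bar G_1\le200HB/k$.
\end{proof}

\subsubsection{Allocating the Pulls}

Each arm has its own sequence of real sample sizes $N_r\le G_r$. We omit the index of the arm from the notation.

\begin{quote}
{\bf Allocation Procedure.} Every arm of $S$ starts alive, with $N_1=G_1$. In round $r=1,\dots,J$, each alive arm is pulled $\lceil N_r\rceil$ times. Let $\hat\mu$ be the average of these pulls.
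\begin{enumerate}
\item If $r<J$, set $Z_r=N_r(\theta_r-\hat\mu)_+^2$. Discard the arm if $Z_r>z:=\ln(100J)$. Otherwise set
\begin{equation}\label{eq:update}
N_{r+1}=\min\left\{G_{r+1},\ N_r\cdot\max\left\{2,\ \frac{32B}{(1+Z_r)^2}\right\}\right\}.
\end{equation}
\item After round $J$, consider the alive arms with $N_J\ge G_J/200$. Return the $\lceil20000H/G_J\rceil$ of them with the largest $\hat\mu$, or all of them if there are fewer.
\end{enumerate}
\end{quote}

Condition on a run of the threshold procedure that satisfies Claim~\ref{cla:threshold}. This does not affect $U$ or the samples of the allocation procedure.

\begin{claim}\label{cla:allocation}
In expectation, arm $i$ is pulled $O\big(\bar G_1+(B/\omega+\ln J)\,\phi(\theta-\mu_i)+J\big)$ times by the allocation procedure. If $*\in S$, then with probability at least $0.98$ it reaches round $J$ with $N_J\ge G_J/200$.
\end{claim}

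\begin{proof}
Put $\delta=(\theta-\mu_i)_+$ and $f=\phi(\theta-\mu_i)$, so that $f\delta^2\le1$. Since $B\ge2$, rule \eqref{eq:update} gives $N_{r+1}\ge2N_r$ as long as the arm is alive.

\emph{One round.} Consider a round $r<J$ in which the arm is alive, and condition on $U$ and the earlier rounds. Let $\eta=\sqrt{N_r}\,|\hat\mu-\mu_i|$ and $W=1+(1+\eta)^2\le3+2\eta^2$. We have $\bE[\eta^2]\le1/4$. Integrating the tail bound $\Pr[\eta>t]\le2e^{-2t^2}$ gives $\bE[\eta^4]\le1$. Hence $\bE[W^2]\le16$.

Item 1 of Claim~\ref{cla:threshold} and $\sqrt{N_r}\,\eps_r\le1$ give
\[
\sqrt{Z_r}\le\sqrt{N_r}\,\delta+\eta\qquad\text{and}\qquad\sqrt{N_r}\,\delta\le\sqrt{Z_r}+1+\eta .
\]
By Cauchy--Schwarz, the second inequality implies $N_r\delta^2\le(1+Z_r)W$. We conclude that
\begin{align}
\bE[(1+Z_r)^2]&\le16&&\text{if }N_r\delta^2\le1,\label{eq:small}\\
\bE[(1+Z_r)^{-2}]&\le16/(N_r\delta^2)^2&&\text{if }\delta>0.\label{eq:large}
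\end{align}

\emph{The lag.} Let $s$ be the first round $r<J$ with $G_r>f$, and let $s=J$ if there is none. Then $s$ is determined by $U$. Define the lag $Q_r=G_r/N_r$ if the arm is alive in round $r$, and $Q_r=0$ otherwise. For an alive arm, \eqref{eq:update} gives $Q_{r+1}\le1+Q_r(1+Z_r)^2/32$. For $r<s$ we have $N_r\le f$, so \eqref{eq:small} yields $\bE[Q_{r+1}\mid U]\le1+\frac12\bE[Q_r\mid U]$. As $Q_1=1$,
\begin{equation}\label{eq:lag}
\bE[Q_s\mid U]\le2 .
\end{equation}

\emph{The best arm.} For $i=*$ we have $f=\Gamma$, and thus $s=J$. By \eqref{eq:lag}, $\Pr[Q_J>200]\le0.01$. Since $\theta_r\le\mu_*$, Hoeffding's inequality bounds the probability that the arm is ever discarded by $Je^{-2z}\le0.01$. This proves the second statement.

\emph{Rounds up to $s$.} By \eqref{eq:shift}, the sample sizes of these rounds have expected sum at most
\[
\bE\Big[G_1+B\sum_{r<s}G_r\Big]\le\bar G_1+Bf/\omega .
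\]

\emph{Rounds after $s$.} These exist only if $s<J$. In that case $f<G_s\le\Gamma$, so $f=\delta^{-2}$. Let the arm be alive in round $r$, where $s\le r<J$, and put $N_{r+1}=0$ if it is then discarded. By \eqref{eq:update},
\[
N_{r+1}\le2N_r\one\{Z_r\le z\}+\frac{32BN_r}{(1+Z_r)^2}.
\]
Let $y=4(1+z)f$. By \eqref{eq:large} and Markov's inequality, the conditional probability of $Z_r\le z$ is at most $y^2/N_r^2$. Using \eqref{eq:large} again, the conditional expectation of $N_{r+1}$ is at most
\[
2\min\{N_r,\ y^2/N_r\}+512Bf^2/N_r .
\]
We sum this over the rounds $r\ge s$ in which the arm is alive. The sizes $N_r$ at least double, so
\[
\sum_r\min\{N_r,\ y^2/N_r\}\le4y\qquad\text{and}\qquad\sum_r1/N_r\le2Q_s/G_s .
\]
By \eqref{eq:lag} and \eqref{eq:shift}, the sample sizes after round $s$ have expected sum at most
\[
8y+2048Bf^2\,\bE\big[\one\{s<J\}/G_s\big]\le32(1+z)f+2048Bf/\omega .
\]
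Rounding the sample sizes up adds at most $J$ pulls.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Since $G_J\ge HBe^{-\omega}/k$, the returned set has the stated size. By Claims~\ref{cla:threshold} and~\ref{cla:allocation}, and Lemma~\ref{lem:rank} applied to round $J$, it misses $*$ with probability at most $0.04+0.02+0.01$.

Suppose the conclusions of Claim~\ref{cla:threshold} hold. Sum Claim~\ref{cla:allocation} over $S$, using $m\bar G_1\le HB/\omega$ and $\Phi_S(\theta)\le1600H$, and add the cost of the threshold procedure. The expected number of pulls is then at most a known quantity $P$ of the form \eqref{eq:cost}. We abort, returning an arbitrary arm, before any round that would bring the total above $100P$. This enforces \eqref{eq:cost} on every execution and adds at most $0.01$ to the failure probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

If $K$ is below a large absolute constant $K_0$, one agent runs $\A_{\rm C}$ for at most $c_{\rm C}HL$ pulls and broadcasts the result. So assume $K\ge K_0$. We may also assume $R\le\lceil\ln K\rceil$, because at $R=\lceil\ln K\rceil$ the claimed time is already $O(HL/K)$.

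Let $\rho=(KL)^{1/R}$ and $\alpha=200(L+\rho/w)$. We aim for time $O(\alpha H/K)$. If $\alpha>KL$, a single agent is again fast enough. Otherwise we start with Lemma~\ref{lem:first}, which leaves at most
\[
m=\lceil200KL/\alpha^2\rceil\le\min\big\{K,\ \lceil R^2\rho^{R-2}/200\rceil\big\}
\]
arms. If $m=1$ we are done, and this is always so for $R=2$. Otherwise $m\le R^2\rho^{R-2}/100$.

It remains to find $*$ with $R-2$ further rounds of pulls and $O(\alpha H)$ pulls in total. Dividing these pulls among the agents takes time $O(\alpha H/K)+R$, and $R\le K\le H/K$. If $R=3$, we pull each remaining arm $\lceil100H\rceil$ times and apply Lemma~\ref{lem:rank}. This takes $O(\rho H)=O(\alpha H)$ pulls.

Let $R\ge4$, and set $B=1000\rho$, $\omega=w/2$ and $B_0=(20000\ln^2K)^2$. Since $1\le w\le1+\ln\rho\le\ln B$, we have $\omega\ge1/2$ and $e^\omega\le\sqrt B$. Since $\omega\le R/2$ and $1000^{R-2}\ge100R^3e^{R/2}$ for $R\ge4$, we also have
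\begin{equation}\label{eq:range}
\frac{B^{R-2}e^{-R/2}}{20000}\ge\frac{R^3\rho^{R-2}}{200}\ge m\omega .
\end{equation}
Any call of Lemma~\ref{lem:filter} with these $m,B,\omega$, with $J\le R-2$ and with $k\ge\ln^2K$, makes $O(\alpha H)$ pulls. Indeed, $B/\omega=O(\alpha)$, $\ln J\le L$, $\ln(mJ)/k=O(1/\ln K)=O(1/w)$, and $mJ\le K^2\le H$.

\paragraph{The Case $B\ge B_0$.}
Apply Lemma~\ref{lem:filter} with $J=R-2$ and $k=Be^{-\omega}/20000\ge\ln^2K$. The condition $kB^{J-1}\ge m\omega$ follows from \eqref{eq:range}. At most one arm is returned.

\paragraph{The Case $B<B_0$.}
Here we apply the lemma twice. Set
\[
k=\ln^2K,\qquad m'=\lceil20000k\rceil,\qquad J'=1+\lceil\ln m'\rceil,\qquad J=R-2-J'.
\]
From $K^{1/R}\le B<B_0$ we get $R=\Omega(\ln K/\ln\ln K)$, whereas $(J'+1)\ln B=O((\ln\ln K)^2)$. For $K_0$ large enough, it follows that $J\ge2$ and $B^{J'+1}\le e^{R/2}$. Thus $kB^{J-1}\ge B^{R-2}e^{-R/2}\ge m\omega$ by \eqref{eq:range}. A first call leaves at most $m'$ arms.

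The second call uses the values $(m',J',1,60000,1)$ for $(m,J,k,B,\omega)$. It is admissible because $60000^{J'-1}\ge m'$. It makes $O(H\ln\ln K)=O(HL)$ pulls and returns at most $\lceil20000e/60000\rceil=1$ arm.

\medskip
In every case the failure probability is at most $0.02+2\cdot0.08<1/3$. \qed

\appendix

\section{Probability Tools}\label{app:tools}

We use the following standard facts.
\begin{itemize}
\item \emph{Hoeffding's inequality.} If $X$ is a sum of independent variables with ranges of lengths $c_1,\dots,c_N$, then $\Pr[X-\bE X\ge t]\le\exp(-2t^2/\sum_ic_i^2)$ for $t\ge0$.
\item \emph{Chernoff bound.} If $X$ is a sum of independent indicators, then $\Pr[X\le\bE X-t]\le\exp(-t^2/(2\bE X))$ for $t\ge0$.
\item \emph{Divergences.} Discrete distributions $p$ and $q$ satisfy $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ and $2\|p-q\|_{\rm TV}^2\le\mathrm{KL}(p\|q)$. They also satisfy $\|p-q\|_{\rm TV}\le\frac12\sqrt{\chi^2(q\|p)}$, where $\chi^2(q\|p)=\bE_p[(q/p)^2]-1$.
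\item \emph{Ville's inequality.} A nonnegative martingale that starts at $1$ ever reaches $t$ with probability at most $1/t$.
\end{itemize}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:known}}

Pull the remaining arms cyclically until one is left or the budget is spent, and output a remaining arm. Discard an arm with signs $\xi_1,\dots,\xi_N$ as soon as $\prod_{t\le N}(1-2x\xi_t)\ge10|X|$ for some $x\in X$.

For the best arm each of these products is a nonnegative martingale. By Ville's inequality and a union bound, the best arm is ever discarded with probability at most $0.1$.

For $i\ne*$, let $\tau_i$ be the number of its pulls after which the rule discards it. The logarithm of its product for $x=\Delta_i$ is a random walk with steps at most $\ln(3/2)$. The drift is the KL divergence between Bernoulli distributions with means $1/2-\Delta_i$ and $1/2$, which is at least $2\Delta_i^2$. Wald's identity gives $\bE[\tau_i]\le\ln(15|X|)/(2\Delta_i^2)$.

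Without a budget, the procedure makes at most $1+2\sum_{i\ne*}\tau_i$ pulls. By Markov's inequality, a budget of $O(H(I)\ln(2|X|))$ suffices with probability at least $0.9$. With this budget or any larger one, the error is at most $0.2$. \qed

\end{document}
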